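\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Wedge and Tree Penalties by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the penalties for structured sparsity introduced by Micchelli, Morales and Pontil. Their main theorem states that the penalty attached to a wedge, or more generally to a rooted tree, is a group Lasso norm whose groups are the unique solution of a system of inequalities between averages.

We prove this theorem in full from one algebraic identity and one extremal choice of a subtree. The proof uses no multipliers, derivatives, compactness or projections, and quotes no other result. It adapts to directed acyclic graphs. We also give a short proof, under a weaker hypothesis, of the same authors' convergence theorem for alternating minimization.
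\end{abstract}

\section{Introduction}

In sparse regression one often expects the magnitudes of the coefficients to follow a pattern, for instance to decrease along a list or down a hierarchy. Micchelli, Morales and Pontil \cite{MMP} encode such a pattern by a convex subset $\Lambda$ of the positive orthant and penalize $\beta\in\R^n$ by
\begin{equation}\label{eq:omega}
\Omega(\beta|\Lambda)=\inf_{\lambda\in\Lambda}\Gamma(\beta,\lambda),
\qquad
\Gamma(\beta,\lambda)=\frac12\sum_{i=1}^n\Big(\frac{\beta_i^2}{\lambda_i}+\lambda_i\Big).
\end{equation}
The whole orthant gives the $\ell_1$ norm. The central result of \cite{MMP} evaluates \eqref{eq:omega} when $\lambda$ must be nonincreasing along a path (Theorem 4.1 there) or along a rooted tree (Theorem 5.1). The vectors without zero components split into explicit regions, one for each way of cutting the tree. On each region the penalty is the group Lasso norm whose groups are the pieces. Our goal is to prove this with as few tools as possible.

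The proof in \cite{MMP} uses the necessity and the sufficiency of the Karush--Kuhn--Tucker conditions. It solves for the multipliers by means of the incidence matrix, and then reverses the computation and invokes strict convexity to show that the regions are disjoint. The same minimization problem had arisen in inventory theory \cite{MM,JMM}, where its solution was characterized on acyclic graphs. It can also be approached by recursive partitioning \cite{LR}, or by optimizing each level set separately \cite{JMZ}. For hierarchical norms from the viewpoint of submodular functions, see \cite{OB}.

The shortest earlier route that we know goes through isotonic regression. After the substitution $x_i=-1/\lambda_i$, a theorem of Barlow and Brunk \cite[Theorem 3.1]{BB} identifies the squares of the optimal $\lambda_i$ with the monotone least squares fit to the numbers $\beta_i^2$; see \cite[Section 2.4]{LR}. Written out, this route has four parts:
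\begin{enumerate}
\item[(i)] the existence and variational characterization of the projection onto a closed convex cone;
\item[(ii)] the inequalities between averages on the level sets of that projection;
\item[(iii)] the converse, that these inequalities identify the projection;
\item[(iv)] the transfer of optimality from the squared error to $\Gamma$.
\end{enumerate}

We dispense with the auxiliary least squares problem, and we never derive a necessary condition for optimality. Completing the square shows that a cut which satisfies the inequalities yields the only minimizer of $\Gamma(\beta,\cdot)$. This one computation gives the attainment of the infimum, its value and the disjointness of the regions. It remains to exhibit one such cut, which we do by removing a subtree of greatest average.

The ingredients are classical. The rule for choosing the subtree is that of the minimum lower sets algorithm \cite{Brunk,BBBB}. Summation by parts is a standard device in isotonic regression, and identity \eqref{eq:square} below is an explicit instance of the three-point identity behind \cite[Theorem 1.10]{BBBB}. Our contribution is to show that, applied directly to \eqref{eq:omega}, they prove the whole theorem with none of the surrounding theory.

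Section \ref{sec:pen} fixes the notation. Section \ref{sec:tree} contains the complete proof of the main theorem. The next two sections are supplements: Section \ref{sec:graph} treats acyclic graphs, and Section \ref{sec:opt} proves the convergence theorem \cite[Theorem 7.1]{MMP}.

\section{Penalty function}\label{sec:pen}

We write $\N_n=\{1,\dots,n\}$ and $\R_{++}=(0,\infty)$. For $z\in\R^n$ and $J\subseteq\N_n$ we let $z_{|J}$ be the restriction of $z$ to $J$ and put $z(J)=\sum_{v\in J}z_v$. Once $\beta$ is fixed, the \emph{mean} of a nonempty set $J$ is
\[
m(J)=\frac1{|J|}\sum_{v\in J}\beta_v^2 .
\]
The mean of a disjoint union of nonempty sets is an average, with positive weights, of their means.

A directed graph $G=(V,E)$ with $V=\N_n$ determines the cone
\[
\Lambda_G=\{\lambda\in\R^n_{++}:\ \lambda_v\ge\lambda_w\text{ for all }(v,w)\in E\}.
\]
For $C\subseteq E$, the \emph{blocks} of $C$ are the vertex sets of the connected components of $(V,E\setminus C)$, directions being ignored. We define the vector $\delta=\delta(\beta,C)$ by
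\[
\delta_v=\sqrt{m(B)},\qquad\text{where $B$ is the block containing $v$.}
\]
For every $\lambda\in\R^n_{++}$ we have the identity
\begin{equation}\label{eq:square}
\Gamma(\beta,\lambda)-\sum_{v\in V}\delta_v
=\frac12\sum_{v\in V}\frac{(\lambda_v-\delta_v)^2}{\lambda_v}
+\frac12\sum_{v\in V}\frac{\beta_v^2-\delta_v^2}{\lambda_v},
\end{equation}
which is checked term by term by expanding the square.

\section{Tree and wedge penalties}\label{sec:tree}

In this section $G$ is a rooted tree whose edges point away from the root, and any subset of $E$ is called a \emph{cut}. The set $D(v)$ consists of $v$ and its descendants.

\begin{definition}\label{def:U}
For a cut $C$, let $U_C$ be the set of $\beta\in(\R\setminus\{0\})^n$ such that
\begin{enumerate}
\item[\rm(O)] $\delta_v>\delta_w$ for every edge $(v,w)\in C$;
\item[\rm(I)] $m(B\cap D(v))\ge m(B)$ for every block $B$ and every $v\in B$.
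\end{enumerate}
\end{definition}

These are the regions of \cite{MMP}, where the two conditions define the sets $O_C$ and $I_C$. Our first lemma shows that they solve the minimization problem.

\begin{lemma}\label{lem:min}
If $\beta\in U_C$, then $\delta=\delta(\beta,C)$ is the unique minimizer of $\Gamma(\beta,\cdot)$ on $\Lambda_G$, and the minimum is $\sum_v\delta_v$.
\end{lemma}

\begin{proof}
By (O), $\delta\in\Lambda_G$. Put $z_u=\beta_u^2-\delta_u^2$, let $\lambda\in\Lambda_G$, and let $B$ be a block with top vertex $r$. For $u\in B$, write $1/\lambda_u$ as $1/\lambda_r$ plus the increments of $1/\lambda$ along the path from $r$ to $u$. An edge $(v,w)$ of $B$ lies on this path exactly when $u\in D(w)$. Since $z(B)=0$, we get
\begin{equation}\label{eq:parts}
\sum_{u\in B}\frac{z_u}{\lambda_u}
=\sum_{\substack{(v,w)\in E\\ v,w\in B}}
\Big(\frac1{\lambda_w}-\frac1{\lambda_v}\Big)\,z(B\cap D(w)).
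\end{equation}
In each term the first factor is nonnegative and vanishes when $\lambda=\delta$, and the second is nonnegative by (I). Hence both sums on the right of \eqref{eq:square} are nonnegative on $\Lambda_G$ and vanish at $\delta$. The first of them vanishes nowhere else.
\end{proof}

The second lemma concerns averages only.

\begin{lemma}\label{lem:cut}
Every $\beta\in(\R\setminus\{0\})^n$ belongs to $U_C$ for some cut $C$.
\end{lemma}

\begin{proof}
We use induction on $n$. Call a set of vertices \emph{rooted} if it is connected and contains the root. Among the rooted sets of greatest mean, let $B$ be one with the most elements. For $v\in B$, the set $B\setminus D(v)$ is either empty, or rooted and so of mean at most $m(B)$. In both cases $m(B\cap D(v))\ge m(B)$, which is (I) for $B$.

Deleting $B$ leaves a possibly empty family of smaller rooted trees. Let $C$ consist of the cuts which the induction hypothesis provides for them, together with the edges leaving $B$. It remains to check (O) for an edge from $B$ to another block $B'$. The set $B\cup B'$ is rooted and larger than $B$, so $m(B\cup B')<m(B)$. Therefore $m(B')<m(B)$.
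\end{proof}

The main theorem \cite[Theorem 5.1]{MMP} now follows.

\begin{theorem}\label{thm:tree}
Let $G$ be a rooted tree. Every $\beta\in(\R\setminus\{0\})^n$ lies in exactly one of the sets $U_C$, $C\subseteq E$. If $B_1,\dots,B_k$ are the blocks of this cut, then
\begin{equation}\label{eq:formula}
\Omega(\beta|\Lambda_G)=\sum_{\ell=1}^k\sqrt{|B_\ell|}\,\|\beta_{|B_\ell}\|_2 .
\end{equation}
The infimum in \eqref{eq:omega} is attained at a unique point $\lambda(\beta)$, whose components are $\lambda_v(\beta)=\|\beta_{|B_\ell}\|_2/\sqrt{|B_\ell|}$ for $v\in B_\ell$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:cut} gives a cut with $\beta\in U_C$. For any such cut, Lemma \ref{lem:min} gives $\lambda(\beta)=\delta(\beta,C)$ and \eqref{eq:formula}. Since $\delta$ is constant on blocks, (O) shows that $C=\{(v,w)\in E:\lambda_v(\beta)>\lambda_w(\beta)\}$. Thus $\beta$ determines $C$.
\end{proof}

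We next specialize to the wedge $W=\{\lambda:\lambda_1\ge\dots\ge\lambda_n>0\}$ and recover \cite[Theorem 4.1]{MMP}.

\begin{corollary}
For every $\beta\in(\R\setminus\{0\})^n$ there is exactly one partition of $\N_n$ into consecutive intervals $J_1,\dots,J_k$ such that $m(J_1)>\dots>m(J_k)$ and $m(K)\le m(J_\ell)$ for every nonempty initial segment $K$ of every $J_\ell$. Moreover,
\[
\Omega(\beta|W)=\sum_{\ell=1}^k\sqrt{|J_\ell|}\,\|\beta_{|J_\ell}\|_2,
\]
and the unique minimizer takes the value $\sqrt{m(J_\ell)}$ on $J_\ell$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:tree} to the path $1\to2\to\dots\to n$. The sets $J_\ell\cap D(v)$, $v\in J_\ell$, are the final segments of $J_\ell$. A proper final segment has mean at least $m(J_\ell)$ if and only if the complementary initial segment has mean at most $m(J_\ell)$.
\end{proof}

For example, let $n=2$, $0<|\beta_1|\le|\beta_2|$ and $\mu=\|\beta\|_2/\sqrt2$. The argument is then the single equation
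\[
\Gamma(\beta,\lambda)-\sqrt2\,\|\beta\|_2
=\frac{(\lambda_1-\mu)^2}{2\lambda_1}+\frac{(\lambda_2-\mu)^2}{2\lambda_2}
+\frac{\beta_2^2-\beta_1^2}{4}\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big).
\]

Formula \eqref{eq:formula} persists when $\beta$ has zero components. The proof of Lemma \ref{lem:cut} still produces a cut satisfying (O) and (I), and the right side of \eqref{eq:square} is still nonnegative on $\Lambda_G$. At the feasible point $\lambda_v=\delta_v+\eta$ it is at most $n\eta/2$, and $\eta>0$ is arbitrary.

\section{Graph penalty}\label{sec:graph}

The extension to directed acyclic graphs is left open in \cite{MMP}, and it fails if (I) is kept unchanged. Take the edges $(1,2),(1,3),(2,4),(3,4)$ and $\beta=(2,1,1,\sqrt6)$. The empty cut satisfies (O) and (I), and \eqref{eq:formula} would give $4\sqrt3$. However, the blocks $\{1\}$ and $\{2,3,4\}$ give a feasible $\delta$ with the smaller value $\Gamma(\beta,\delta)=2+2\sqrt6$.

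The appropriate condition is familiar from isotonic regression and inventory theory \cite{BBBB,JMM,LR}:
\begin{enumerate}
\item[(I$'$)] $m(D)\ge m(B)$ for every block $B$ and every nonempty $D\subseteq B$ such that no edge leads from $D$ to $B\setminus D$.
\end{enumerate}
The next result is therefore known in substance. We include it because the same two steps prove it.

\begin{theorem}
Let $G$ be a directed acyclic graph and $\beta\in(\R\setminus\{0\})^n$. Exactly one set $C\subseteq E$ satisfies {\rm(O)} and {\rm(I$'$)}. For this set \eqref{eq:formula} holds, and $\delta(\beta,C)$ is the unique minimizer.
\end{theorem}

\begin{proof}
Suppose that $C$ satisfies both conditions. In the proof of Lemma \ref{lem:min}, replace \eqref{eq:parts} by
\[
\sum_{u\in B}\frac{z_u}{\lambda_u}=\int_0^\infty z\big(\{u\in B:1/\lambda_u>s\}\big)\,ds .
\]
By (I$'$) the integrand is nonnegative for $\lambda\in\Lambda_G$, and it is zero for $\lambda=\delta$. As before, this gives the minimizer, the formula and the uniqueness of $C$.

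For existence, call a set of vertices \emph{initial} if no edge enters it from outside. Let $t$ be the greatest mean of a nonempty initial set. We show by induction on $n$ that a suitable $C$ exists, with all blocks of mean at most $t$. Let $R$ be an initial set of mean $t$ with the most elements. Its connected components are initial, so their means are at most $t$ and hence equal to $t$. If $B$ is a component and $D$ is as in (I$'$), then $B\setminus D$ is initial, so $m(D)\ge t$. If $R=V$, we may thus take $C=\emptyset$.

Otherwise, every nonempty initial set $R'$ of the graph induced on $V\setminus R$ has $m(R')<t$, because $R\cup R'$ is initial in $G$ and larger than $R$. The induction hypothesis gives a suitable set of edges for that graph, with all blocks of mean less than $t$. Adding the edges which leave $R$ yields $C$.
\end{proof}

\section{Optimization method}\label{sec:opt}

We turn to the algorithm of \cite{MMP} for penalized least squares. Fix $X\in\R^{d\times n}$, $y\in\R^d$, $\rho>0$ and a nonempty convex set $\Lambda\subseteq\R^n_{++}$. For $\epsilon\ge0$ define
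\[
L_\epsilon(\beta,\lambda)=\|y-X\beta\|_2^2+\rho\sum_{i=1}^n\Big(\frac{\beta_i^2+\epsilon}{\lambda_i}+\lambda_i\Big),
\qquad
F_\epsilon(\beta)=\inf_{\lambda\in\Lambda}L_\epsilon(\beta,\lambda).
\]
The objective of interest is $F_0(\beta)=\|y-X\beta\|_2^2+2\rho\,\Omega(\beta|\Lambda)$. Since $L_\epsilon$ is nonnegative and jointly convex, $F_\epsilon$ is finite and convex on $\R^n$, and hence continuous. Given $\epsilon>0$ and $\lambda^0\in\Lambda$, the algorithm computes, for $k\ge1$,
\[
\beta^k=\argmin_{\beta\in\R^n}L_\epsilon(\beta,\lambda^{k-1}),
\qquad
\lambda^k=\argmin_{\lambda\in\Lambda}L_\epsilon(\beta^k,\lambda).
\]

The convergence proof in \cite{MMP} shows that the optimal $\lambda$ depends continuously on $\beta$, and then that a cluster point of the iterates is an interior stationary point. The later analyses \cite{Beck,Mairal} obtain rates from Lipschitz bounds on gradients. We reach the recursion used in those analyses from the parallelogram law. The underlying idea, that a convex function inherits regularity from a smooth majorant which touches it, is a familiar one \cite{BS}.

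\begin{theorem}\label{thm:alg}
Assume that $\Lambda\cap[a,b]^n$ is compact, possibly empty, whenever $0<a<b$. For every $\epsilon>0$ the iterates are well defined, and $\beta^k$ converges to the unique minimizer $\gamma(\epsilon)$ of $F_\epsilon$. Every cluster point of the sequence $(\gamma(1/\ell))_{\ell\ge1}$ minimizes $F_0$.
\end{theorem}

\begin{proof}
We omit $\epsilon$ from $L_\epsilon$, $F_\epsilon$ and $\gamma(\epsilon)$ in the first two steps.

\emph{Step 1.} The inequality $L(\beta,\lambda)\le M$ implies
\begin{equation}\label{eq:bounds}
\rho\epsilon/M\le\lambda_i\le M/\rho\quad(i\in\N_n),
\qquad \|\beta\|_2\le\|\beta\|_1\le M/(2\rho).
\end{equation}
So the sublevel sets of $L$ in $\R^n\times\Lambda$ are compact. Moreover, $L$ is strictly convex: the terms $\epsilon/\lambda_i$ ensure this on segments along which $\lambda$ varies, and the terms $\beta_i^2/\lambda_i$ on the others. Hence the iterates and $\gamma$ exist and are unique.

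\emph{Step 2.} By construction, $F(\beta^k)=L(\beta^k,\lambda^k)$ and $F(\beta^{k+1})\le L(\alpha,\lambda^k)$ for all $\alpha\in\R^n$. Thus $F(\beta^k)$ is nonincreasing, and \eqref{eq:bounds} applies with $M=F(\beta^1)$ to every $(\beta^k,\lambda^k)$ and to $\gamma$. For any $h\in\R^n$, the parallelogram law gives
\begin{align*}
F(\beta^{k+1})+F(\beta^k+h)
&\le L(\beta^k-h,\lambda^k)+L(\beta^k+h,\lambda^k)\\
&=2F(\beta^k)+2\|Xh\|_2^2+2\rho\sum_{i=1}^n h_i^2/\lambda_i^k .
\end{align*}
Put $e_k=F(\beta^k)-F(\gamma)$ and $h=t(\beta^k-\gamma)$ with $t\ge0$. Convexity gives $F(\beta^k+h)\ge F(\beta^k)+te_k$. By \eqref{eq:bounds}, the last two terms of the display total at most $ct^2$, where $c=2(\|X\|^2+M/\epsilon)M^2/\rho^2$ and $\|X\|$ is the operator norm. Hence $e_{k+1}\le e_k-te_k+ct^2$, and the choice $t=e_k/(2c)$ yields
\begin{equation}\label{eq:rec}
0\le e_{k+1}\le e_k-\frac{e_k^2}{4c}.
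\end{equation}
Therefore $e_k\to0$. The bounded sequence $\beta^k$ then has $\gamma$ as its only cluster point, and so converges to it.

\emph{Step 3.} For all $\beta\in\R^n$ and $\lambda\in\Lambda$ we have
\[
F_0(\gamma(\epsilon))\le F_\epsilon(\gamma(\epsilon))\le L_\epsilon(\beta,\lambda).
\]
If $\gamma(\epsilon)\to\hat\beta$ along a sequence $\epsilon\to0$, it follows that $F_0(\hat\beta)\le L_0(\beta,\lambda)$. Taking the infimum over $\lambda$ gives $F_0(\hat\beta)\le F_0(\beta)$.
\end{proof}

In \cite[Theorem 7.1]{MMP} the sets $\Lambda\cap[a,b]^n$ must in addition be nonempty and lie in the interior of $\Lambda$. Theorem \ref{thm:alg} needs neither condition, so it applies to boxes, to $W$ and to $\Lambda_G$. Inequality \eqref{eq:rec} also gives the rate $e_k\le4c/k$, since it implies $e_1\le4c$, and $1/e_{k+1}\ge1/e_k+1/(4c)$ whenever $e_{k+1}>0$.

\section{Conclusion}

The description of the wedge and tree penalties rests on two elementary facts. Repeatedly removing the largest rooted set of greatest mean produces a cut which satisfies (O) and (I). For any such cut, the difference between $\Gamma(\beta,\lambda)$ and the group Lasso norm is an explicit sum of nonnegative terms, which vanishes at exactly one feasible $\lambda$. The value of the penalty, its minimizer and the partition into regions can all be read from that sum.

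\begin{thebibliography}{99}

\bibitem{BBBB} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk. \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem{BB} R.~E. Barlow and H.~D. Brunk. The isotonic regression problem and its dual. \emph{J. Amer. Statist. Assoc.}, 67:140--147, 1972.

\bibitem{Beck} A.~Beck. On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. \emph{SIAM J. Optim.}, 25:185--209, 2015.

\bibitem{BS} L.~M. Benveniste and J.~A. Scheinkman. On the differentiability of the value function in dynamic models of economics. \emph{Econometrica}, 47:727--732, 1979.

\bibitem{Brunk} H.~D. Brunk. Maximum likelihood estimates of monotone parameters. \emph{Ann. Math. Statist.}, 26:607--616, 1955.

\bibitem{JMM} P.~L. Jackson, W.~L. Maxwell and J.~A. Muckstadt. Determining optimal reorder intervals in capacitated production-distribution systems. \emph{Management Sci.}, 34:938--958, 1988.

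\bibitem{JMZ} A.~I. Jordan, A.~M\"uhlemann and J.~F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

\bibitem{LR} R.~Luss and S.~Rosset. Generalized isotonic regression. \emph{J. Comput. Graph. Statist.}, 23:192--210, 2014. arXiv:1104.1779.

\bibitem{Mairal} J.~Mairal. Optimization with first-order surrogate functions. In \emph{Proc. 30th International Conference on Machine Learning}, 2013. arXiv:1305.3120.

\bibitem{MM} W.~L. Maxwell and J.~A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. \emph{Oper. Res.}, 33:1316--1341, 1985.

\bibitem{MMP} C.~A. Micchelli, J.~M. Morales and M.~Pontil. Regularizers for structured sparsity. \emph{Adv. Comput. Math.}, 38:455--489, 2013. Theorem numbers refer to arXiv:1010.0556.

\bibitem{OB} G.~Obozinski and F.~Bach. A unified perspective on convex structured sparsity: hierarchical, symmetric, submodular norms and beyond. Preprint hal-01412385, 2016.

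\end{thebibliography}
\end{document}
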